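# Doubly Logarithmic Regret for Selecting among I.I.D. User-Pairs with Noiseless Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tariq et al. prove an $O(T^{2/3}\log T)$ regret bound for learning the transmission rates of clustered users, and leave the choice of the user-pair to a heuristic. We determine the optimal regret of this choice in a special case of their model. The rate is fixed, feedback is noiseless, and a fixed number $N\ge2$ of disjoint pairs have independent channels and belong to the same cluster-pair. Success is decided by an unknown classifier from a class of VC dimension $V$. If a pair fails with probability at least $\beta$, the minimax expected regret over an infinite horizon is $\Theta(V\log\log(1/\beta))$, for $V\ge27$ and small $\beta$. With no bound on the failure probability, it is $\Theta(V\log\log(T/V))$ over a known, sufficiently long horizon $T$. The upper bounds hold for every VC class and unknown channel distribution. The lower bounds use a tower of finite planes. We also show that overlapping pairs or noisy feedback can force regret $\Omega(\log T)$.**

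***Index Terms*—User selection, Online learning, Minimax regret, VC dimension, Scheduling**

## I. Introduction

A multi-user scheduler decides whom to serve and at what rate. Tariq et al. [1] study these decisions when the map from channel-states to capacity regions is unknown but described by a VC class. Their theorem compares the chosen rate with the best rate for the pair that was scheduled. It does not charge for scheduling the wrong pair, and their selection algorithm has no regret guarantee.

Selection offers a source of free information. When all other pairs are known to be in outage, trying an uncertain pair costs nothing. We ask how much this is worth for a general VC class. To isolate the question, we fix the rate and take noiseless feedback and $N$ disjoint pairs with independent channels. Our contributions in this setting are as follows.

**User selection algorithm:** For pairs from one cluster-pair, with failure probability at least a known $\beta$, we obtain expected regret $O(NV\log\log(1/\beta)+N^2V\log N)$ over an infinite horizon (Theorem 1). For arbitrary unknown clusters, with every failure probability at least $\beta$, the regret is $O(N^3V/\beta^2)$ (Theorem 2). We make no claim of computational efficiency.

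**Matching lower bound:** For $V\ge27$, we construct a class on which every scheduler has regret $\Omega(V\log\log(1/\beta))$, even with one cluster and a known channel distribution (Theorem 3). Thus a condition like the class-probability assumption of [1] is needed for uniformly bounded regret. Without it, the minimax regret for one cluster-pair, fixed $N$ and large known $T$ is $\Theta(V\log\log(T/V))$.

**Limits:** Two examples show that neither disjointness nor noiseless feedback can be dropped.

### A. Related Work

Classifying $T$ i.i.d. points costs $O(V\log T)$ mistakes with full feedback [2], and thresholds already require the logarithm. Constant regret is known for linear contextual bandits with sufficiently diverse features [3]. Gap-dependent bounds for general classes involve a disagreement coefficient [4]. Doubly logarithmic rates occur in posted pricing [5] and in self-directed learning of halfspaces [6]. We know of no earlier $o(\log T)$ bound for selection from bandit feedback that holds for all VC classes.

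Our algorithm uses predictors that may abstain. The rule of predicting only when an error would lower a potential is taken from Goel et al. [7]. For a known distribution, Blanchard et al. [8] obtain $O(V\log(1/\alpha))$ mistakes at abstention rate $\alpha$. Yu and Blanchard [9] estimate such potentials from samples. We need a version for an unknown distribution and an infinite horizon, which also makes only $O(V)$ mistakes when failures are rare. Using a few failures to locate a small set that contains the others follows the container idea of Kleitman and Winston [10].

*Notation:* $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute, and $C$ denotes a sufficiently large absolute constant. We assume measurability throughout, which is automatic for countable state spaces.

## II. System Model and Definitions

### A. Channel states and feedback

There are $N\ge2$ candidate user-pairs. In slot $t$, the scheduler sees the state $x_A(t)\in\mathcal X=\mathcal Q^2$ of every candidate $A$, where $\mathcal Q$ is the state space of one user. It selects $A(t)$, transmits at a fixed rate vector $\mathbf r$, and observes only $h_{A(t)}(x_{A(t)}(t))$.

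Here $h_A(x)=1$ if $\mathbf r$ lies in the capacity region of $A$ at $x$, and $h_A(x)=0$ otherwise. We call such states *good* and *bad*, respectively. This is the feedback of [1] with zero noise.

**Assumption 1** (Realizability). *Every $h_A$ belongs to a known class $\hat\Pi$ of VC dimension at most $V$, where $V\ge1$.*

**Assumption 2** (Independence). *The states $x_A(t)$ are independent over $A$ and $t$, and $x_A(t)$ has an unknown law $\mu_A$.*

Assumption 1 follows from Assumption 4 of [1], because the good states form a union of channel-state partitions. Assumption 2 holds for disjoint pairs of independently fading users.

Let $b_A=\mu_A(h_A=0)$. The class-probability assumption of [1] implies $b_A=0$ or $b_A>\beta$. The environment is *homogeneous* if all candidates share one law $\mu$ and one function $h$, as they do when they belong to the same cluster-pair. We then write $b$ for $b_A$.

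### B. Regret

The genie schedules a good candidate whenever there is one. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_A h_A(x_A(t))-h_{A(t)}(x_{A(t)}(t))\Big],$$
and $R(\infty)=\sup_TR(T)$. A slot has regret only if its transmission fails.

### C. Standard tools

**(F1)** If $\mu(F)\le f$ and $nf\ge V$, the expected number of labelings that $\hat\Pi$ gives to those of $n$ i.i.d. states that lie in $F$ is at most $\sum_{i\le V}(nf)^i/i!\le(enf/V)^V$. This follows from Sauer's lemma.

**(F2)** With probability at least $1-\delta$, every classifier in $\hat\Pi$ that agrees with $h$ on $n\ge V$ i.i.d. states has error $O((V\log(2n/V)+\log(1/\delta))/n)$ [11].

**(F3)** A function $g\ge0$ of independent variables is *self-bounding* if there are functions $g_i$, not depending on variable $i$, with $0\le g-g_i\le1$ and $\sum_i(g-g_i)\le g$. Such a function satisfies
$$\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le(e^\lambda-1-\lambda)\,\mathbb Eg\qquad\text{for all real }\lambda.$$
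The binary logarithm of the number of labelings that a class gives to a sample is self-bounding. Both facts are from [12].

## III. User Selection Algorithm

### A. Algorithm overview

The algorithm maintains a *ladder* of predictors that abstain on ever smaller sets. It prefers candidates declared good early in the ladder, and avoids those declared bad early. Once a level abstains on much less mass than $b$, most errors of deeper levels are exposed in slots where they cost nothing.

Reaching such a level directly would cost $V\log(1/b)$. An *initialization phase* does it more cheaply. It encloses almost all bad states in a set $F$, and repeatedly pays $O(V)$ to replace the ratio $\mu(F)/b$ by roughly its square root.

Predictors operate in *rounds* of two slots, both played by the same rule. The first slot supplies an unlabeled sample, and its feedback is not passed to the predictors. The states of the second slot are called *offered*, and its feedback is used for learning. Thus the samples are independent of the offered states, and the two slots have equal expected regret.

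### B. Predictors that abstain

A predictor has a domain $F\subseteq\mathcal X$, a class $H\subseteq\hat\Pi$ containing $h$, an integer budget $k\ge64$, and a target $\alpha\in(0,1)$. For a labeled set $Z$, let $H_Z$ be the members of $H$ consistent with $Z$. For a sequence $S$ of states, we use one of two quantities.

- *Entropy:* the binary logarithm of the number of labelings that $H_Z$ gives to the entries of $S$ in $F$. Both labels are called *admissible*.
- *Count:* the largest number of entries of $S$ in $F$ that a single member of $H_Z$ labels 0. Only the label 0 is admissible.

Let $\phi(Z,S)$ be the minimum of this quantity and $k$, or $-\infty$ if $H_Z$ is empty. It is nonincreasing in $Z$ and nondecreasing in $S$.

When $H_Z\neq\emptyset$, $\phi(Z,\cdot)$ is self-bounding. For the count, deleting an entry changes the value only if a fixed maximizer counts that entry. Truncation preserves the property because $(k-g_i)_+\le(k/g)(g-g_i)$ when $g>k$.

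A label $y$ is *cheap* at $x$ for $S$ if $\phi(Z\cup\{(x,y)\},S)\le\phi(Z,S)-\frac12$. We call $S$ *hard* for $x\in F$ if $\phi(Z,S)\le k-1$ and no admissible label is cheap. In that case
$$\phi(Z,Sx)\ge\phi(Z,S)+\tfrac12. \tag{1}$$
For the entropy, each label at $x$ is compatible with more than a $1/\sqrt2$ fraction of the labelings of $S$, which gives (1). For the count, some maximizer also labels $x$ with 0.

Set $M=\lceil32k/\alpha\rceil$ and $B_s=2^s\lceil C\log(2N/\alpha)\rceil$. After a *warm-up* of $B_0M$ rounds, the predictor runs in epochs $s=0,1,\dots$ of $B_{s+1}M$ rounds each. Epoch $s$ uses the samples of the preceding period, arranged in $B_s$ batches of length $M$. Its *prefixes* are the $B_sM$ initial segments of these batches, of lengths $0,\dots,M-1$.

At $x\in F$, the predictor outputs $1-y$ if an admissible label $y$ is cheap for at least a quarter of the prefixes, preferring $y=0$. Otherwise it abstains. Initially $Z=\emptyset$. When an offered state is reported to it as wrongly predicted, it adds that state and its true label to $Z$. We call this a *correction*.

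The predictor is *light* if $\mathbb P(\phi(\emptyset,S)>k-1)\le e^{-k/4}$ for $S\sim\mu^M$. A round after the warm-up is *exceptional* if the states of $F$ on which it abstains have mass above $\alpha$.

**Lemma 1.** *However the reported states are chosen, the expected total number of corrections is $O(k)$. If the predictor is light, the expected total number of exceptional rounds is at most $k\alpha$.*

*Proof.* Let $\Phi_s(Z)$ be the average of $\phi(Z,S)$ over the prefixes of epoch $s$. For correctly labeled $Z$ it lies in $[0,k]$, and a correction lowers it by at least $1/8$. So each epoch has at most $8k$ corrections.

Condition on all offered states, which leaves the samples i.i.d. At most $4NMB_s$ states are offered in epochs $0,\dots,s$. Let $\mathcal Z_s$ be the family of their correctly labeled subsets of size at most $8k(s+1)$. It contains every value of $Z$ in epoch $s$. By the choice of $B_0$,
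$$\log|\mathcal Z_s|\le8k(s+1)\log(45NB_s/\alpha)\le k(s+1)^2B_0/3\le kB_s. \tag{2}$$

For fixed $Z$, the mean $\Psi(Z)=\mathbb E\Phi_s(Z)$ lies in $[0,k]$ and does not depend on $s$. Apply (F3), Jensen's inequality within a batch, and independence across batches. For $|\lambda|\le1$ this gives
$$\mathbb E\exp\big(\lambda B_s(\Phi_s(Z)-\Psi(Z))\big)\le\exp(kB_s\lambda^2).$$
With $\lambda=2^{-s/2}$, we get
$$\mathbb E\max_{Z\in\mathcal Z_s}|\Phi_s(Z)-\Psi(Z)|\le\frac{\log(2|\mathcal Z_s|)}{\lambda B_s}+k\lambda=O\big(k(s+1)^22^{-s/2}\big).$$
The number of corrections in epoch $s$ is at most 8 times the decrease of $\Psi$ in that epoch, plus 16 times this maximum. The decreases telescope, which proves the first claim.

For the second claim, fix $Z\in\mathcal Z_s$. For a prefix $S$, let $p(S)$ be the mass of states for which $S$ is hard. Let $\xi(S)$ indicate that $S$ is hard for the next sample in its batch. By (1), $\sum_S\xi(S)\le2kB_s$.

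Given the earlier samples, $e^{-\xi(S)}$ has mean at most $e^{-p(S)/2}$. Hence $\mathbb E\exp\sum_S(p(S)/2-\xi(S))\le1$. By Markov's inequality and (2), we have $\sum_Sp(S)\le8kB_s$ for all $Z\in\mathcal Z_s$, except with probability $e^{-kB_s}$.

By lightness, at most a quarter of the batches have $\phi(\emptyset,\cdot)>k-1$, except with probability $2^{B_s}e^{-kB_s/16}\le e^{-3B_s}$.

Suppose neither exception occurs. If the predictor abstains at $x$, more than half of the prefixes have no cheap admissible label, so at least a quarter are hard for $x$. The abstention mass is therefore at most $4\cdot8kB_s/(B_sM)\le\alpha$. The expected number of exceptional rounds is at most $\sum_s2B_sM\cdot2e^{-3B_s}\le k\alpha$. ∎

**Lemma 2.** *Let $\mu(F)\le f$ and $\alpha\le f$.*

1. *An entropy predictor is light if $k\ge CV\log(2f/\alpha)$.*
2. *Suppose $\mu(F\cap\{g=0\})\le\varepsilon$ for every $g\in H$. A count predictor is light if $k\ge CV$, $\alpha/\varepsilon\ge C$ and $f/\varepsilon\le(\alpha/\varepsilon)^{10}$.*

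*Proof.* In part 1, (F1) and Markov's inequality bound the probability in question by $2^{1-k}(eMf/V)^V\le e^{-k/4}$.

For part 2 we use the standard double-sampling argument. Append $\lfloor k/\varepsilon\rfloor$ fresh states to $S$, for a total of $n\in[k/\varepsilon,2k/\varepsilon]$. Count only zeros in $F$. If some $g$ has at least $k$ zeros in $S$, then with probability at least $1/2$ it has at most $2k$ zeros among the appended states.

Now permute the $n$ states at random. For a labeling with $z$ zeros, this event puts at least $j=\max(k,\lceil z/3\rceil)$ zeros in the first $M$ places. Its probability is at most $\binom zj(M/n)^j\le(8M/n)^k$. By (F1),
$$\mathbb P(\phi(\emptyset,S)>k-1)\le2\Big(\frac{2ekf}{\varepsilon V}\Big)^V\Big(\frac{264\,\varepsilon}{\alpha}\Big)^k.$$
For $k\ge20V$, the right side is at most $2\big(264e^2\sqrt{\varepsilon/\alpha}\big)^k\le e^{-k/4}$. ∎

### C. The ladder

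Level $j\ge1$ is an entropy predictor with
$$F=\mathcal X,\qquad H=\hat\Pi,\qquad\alpha_j=e^{-(3/2)^j},\qquad k_j=\lceil CV(3/2)^j\rceil.$$
It is light by Lemma 2. These levels start together, and level $j$ abstains everywhere during its warm-up of $w_j$ rounds. Let $J$ be the deepest level whose warm-up is over, or 0 if there is none.

Level 0 is supplied by the initialization phase. It may be *empty*, meaning that it always abstains. Homogeneous candidates share one ladder. Otherwise each candidate has its own.

The *depth* $\ell(x)$ of a state is the first level that does not abstain on it. In each slot, draw an integer $G\ge0$ independently, from a law specified later. Give $x$ the score
$$\begin{cases}1/(1+\ell(x))&\text{if level }\ell(x)\text{ predicts }1,\\0&\text{if }\ell(x)=\infty,\\-1/(1+\max(\ell(x),G))&\text{if level }\ell(x)\text{ predicts }0.\end{cases}$$
Schedule a candidate of highest score, breaking ties uniformly. If its state $x$ is offered and has finite depth, report the outcome to level $\ell(x)$. The ties created by $G$ ensure that states wrongly declared bad are still tried.

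Condition on the history before a round, and consider its second slot. Let $\Delta$ be the probability of regret and $c_i$ the probability of a correction at level $i$. Put $c_{\le j}=\sum_{i\le j}c_i$ and $u_i(A)=\mu_A(\ell>i)$.

**Lemma 3.** *Let $j\le J$ and $\pi=\mathbb P(G\ge j)>0$.*

1. *If $b_A>0$ and $u_j(A)\le b_A/(4N)$ for every $A$, then*
$$\Delta=O\Big(\frac N\pi c_{\le j}+N^2\sum_{i>j}\Big[\mathbb P(G\ge i)+\max_A\frac{u_{i-1}(A)}{b_A}\Big]c_i+N^2\max_Au_J(A)^2\Big).$$
2. *If the environment is homogeneous and $j=J$, then $\Delta=O(Nc_{\le J}/\pi+N^2u_J^2)$.*

*Proof.* Let $D_A$ be the states of $A$ that have depth at most $j$ and are predicted 0. Put $d_A=\mu_A(D_A)$ and $u_A=u_j(A)$. Let $\mathcal O$ be the event that every candidate $A$ either lies in $D_A$ or has depth above $j$. Outside $\mathcal O$, the scheduled state is predicted 1 at depth at most $j$. So regret outside $\mathcal O$ has probability at most $c_{\le j}$.

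First suppose that $d_A\ge Nu_A$ for all $A$. Put $P_A=\prod_{A'\ne A}d_{A'}$. Replacing any of the factors $d_{A'}$ by $d_{A'}+u_{A'}$ increases this product by a factor of at most $e$.

Let $\eta(A)$ be the mass of good states in $D_A$, and $\eta_i(A)$ the mass of wrongly predicted states of depth $i$. When $G\ge j$, all states in the sets $D_A$ tie. For every $G$, a state of depth above $j$ scores at least as high as they do. By independence,
$$c_{\le j}\ge\frac\pi N\sum_A\eta(A)P_A,\qquad c_i\ge\frac1N\sum_A\eta_i(A)P_A\quad(i>j). \tag{3}$$

Suppose $\mathcal O$ holds, the scheduled candidate $A$ is bad, and another candidate $A'$ is good. There are four cases.

(a) The state of $A'$ lies in $D_{A'}$. By (3), this has probability at most $eNc_{\le j}/\pi$.

(b) $A'$ is predicted 0 at a depth $i$ with $j<i\le G$. For each $i$, this has probability at most $eN\,\mathbb P(G\ge i)\,c_i$.

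(c) Both depths are infinite. This has probability at most $N^2\max_Au_J(A)^2$.

(d) None of the above holds. Then $A'$, and hence $A$, scores above $-1/(1+\max(j,G))$. So both have depth above $j$, and $G$ affects neither score. Let $i$ be the smaller depth. Since the bad state scores at least as high as the good one, one of them is wrongly predicted at depth $i$, while the other has depth at least $i$. By (3), this has probability at most $eN^2c_i\max_Au_{i-1}(A)/d_A$.

This proves part 1 when $d_A\ge b_A/2$ for all $A$. If instead $d_A<b_A/2$ for some $A$, its bad states predicted 1 at depth at most $j$ have mass at least $b_A/4\ge(d_A+u_A)/3$. Such a state is scheduled whenever all other candidates satisfy the condition defining $\mathcal O$. Hence $c_{\le j}\ge\mathbb P(\mathcal O)/3$, and $\Delta\le4c_{\le j}$.

In part 2, all candidates have the same $d$ and $u$. If $d\ge Nu$, the argument above applies, and cases (b) and (d) cannot occur. Otherwise $\mathbb P(\mathcal O)\le((N+1)u)^2$. ∎

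We record three consequences of the parameter choices:
$$\sum_{i=1}^jk_i=O(k_j),\qquad\sum_{i>j}\alpha_{i-1}k_i=O(\alpha_jk_j),\qquad w_1+\sum_{i\ge1}\alpha_i^2w_{i+1}=O(V\log N). \tag{4}$$
The last uses $w_{i+1}=O\big(V(9/4)^i\alpha_i^{-3/2}\log N\big)$.

By Lemma 1, the levels $j\ge1$ of one ladder have at most $\sum_jk_j\alpha_j=O(V)$ exceptional rounds in expectation. In all other rounds, $u_i\le\alpha_i$ for $1\le i\le J$. By (4), the terms $N^2u_J^2$ of Lemma 3 sum to $O(N^2V\log N)$ over those rounds.

### D. Initialization phase

Let the environment be homogeneous, with $b\ge\beta$ and $\beta\le1/16$. Put $\Lambda=C_1N\log(1/\beta)$, where the absolute constant $C_1$ is large compared with the other constants.

*1) Estimating $b$:* Schedule candidate 1 until $\lceil C\log\Lambda\rceil$ transmissions fail. Let $a$ be the larger of $\beta$ and the observed failure frequency. If $a\ge\Lambda^{-100}$, stop and leave level 0 empty. From now on, $\Lambda\le a^{-0.01}$.

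*2) Restricting the class:* Schedule candidate 1 for $\lceil V/a\rceil$ slots. Let $H_0$ be the classifiers consistent with the outcomes, and put $\varepsilon=a\Lambda$.

*3) Shrinking:* Put $F_0=\mathcal X$ and $f_i=\varepsilon^{1-2^{-i}}$. For $i=0,1,\dots$, while $f_i>\varepsilon\Lambda$, do the following.

- Start a count predictor with domain $F_i$, class $H_0$, budget $\lceil CV\rceil$ and target $f_{i+1}$. Schedule candidate 1 during its warm-up.
- Run it for $n_i=\lceil V2^{-i}a^{-1.4}\rceil$ rounds. If $x_1\in F_i$ and the predictor abstains on $x_1$, schedule candidate 2. Otherwise schedule candidate 1, and report any wrong prediction on an offered $x_1$.
- Let $F_{i+1}\subseteq F_i$ be its abstention set in a uniformly chosen one of these rounds.

Call the final set $F$.

*4) Building level 0:* Throughout this step, schedule candidate 1 if $x_1\notin F$ and candidate 2 otherwise. After $\lceil Va^{-1.3}\rceil$ slots, let $H_1$ be the classifiers consistent with candidate 1's outcomes in these slots. Then warm up an entropy predictor on $F$ with class $\hat\Pi$, and a count predictor on $\mathcal X\setminus F$ with class $H_1$. Both have budget $\lceil CV\log\Lambda\rceil$ and target $a/(4\Lambda^2)$. Together they form level 0.

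If more than $V\Lambda^3$ transmissions fail during the phase, abandon it and leave level 0 empty.

**Lemma 4.** *The phase has expected regret $O(V\log\Lambda)$. With probability $1-O(\Lambda^{-2})$ it succeeds: either $b\ge\Lambda^{-101}$, or level 0 consists of two light predictors whose targets sum to at most $b/\Lambda^2$.*

*Proof.* First ignore abandonment. We list favorable events, and bound the expected failures in each step while the preceding events hold.

Step 1 costs $O(\log\Lambda)$. By Chernoff bounds, $a\in[b/2,2b]$ except with probability $\Lambda^{-3}$.

Step 2 costs $O(V)$. By (F2), except with probability $\Lambda^{-3}$, every $g\in H_0$ satisfies $\mu(g=0)\le2a+O(a\log(1/a))\le\varepsilon$.

The number $I$ of iterations in Step 3 satisfies $2^I\le\Lambda$. Suppose $\mu(F_i)\le f_i$. Since $f_i/\varepsilon=(f_{i+1}/\varepsilon)^2>\Lambda$, Lemma 2 shows that the predictor is light. By Lemma 1, $\mu(F_{i+1})\le f_{i+1}$ except with probability $O(V/n_i)=O(a)$.

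Let $\zeta_i$ be the mass of bad states outside $F_i$. In each round, the probability of a correction equals the mass of bad states in $F_i$ outside the abstention set. Lemma 1 therefore gives $\mathbb E(\zeta_{i+1}-\zeta_i)=O(V/n_i)$. Hence $\mathbb E\zeta_i=O(2^ia^{1.4})$.

The warm-up of iteration $i$ costs $O\big((bV/\varepsilon)\log(2N/\varepsilon)\big)=O(V)$. After it, corrections and exceptional rounds cost $O(V)$. The remaining failures cost
$$O\big(n_i(\mathbb E\zeta_i+bf_{i+1})\big)=O(V),$$
because $f_{i+1}\le\sqrt\varepsilon\le a^{0.49}$. So Step 3 costs $O(V\log\Lambda)$. It ends with $\mu(F)\le a\Lambda^2$. By Markov's inequality, $\zeta_I\le a^{1.3}$ except with probability $O(\Lambda a^{0.1})$.

In Step 4, a slot then fails with probability $O(a^{1.3})$. The step lasts $O(Va^{-1.3}+V\Lambda^4/a)$ slots, so it costs $O(V)$. Apply (F2) to the classifiers modified to equal 1 on $F$. Except with probability $\Lambda^{-3}$, every $g\in H_1$ satisfies $\mu(\{g=0\}\setminus F)\le a^{1.2}$.

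The target exceeds $a^{1.2}$ by a factor of at least $a^{-0.17}$. So the count predictor is light, by Lemma 2 with $f=1$. The entropy predictor is light by Lemma 2 with $f=a\Lambda^2$.

All favorable events hold with probability $1-O(\Lambda^{-3})$. Abandonment limits the cost after an unfavorable event to $O(V\Lambda^3)$, which gives the regret bound. By Markov's inequality, the probability that all events are favorable and the phase is still abandoned is $O(\Lambda^{-3}\log\Lambda)$. ∎

### E. Theoretical Result

Let $j_0$ and $j_1$ be the first levels with $\alpha_j\le\Lambda^{-103}$ and $\alpha_j\le\beta\Lambda^{-103}$, respectively. After the initialization, run the ladder with $G=j_1$ with probability $1/\Lambda$, and $G=j_0$ otherwise.

**Theorem 1.** *Let Assumptions 1 and 2 hold in a homogeneous environment with $b\ge\beta$, where $\beta\le1/16$. Given $N$, $\hat\Pi$ and $\beta$, the algorithm satisfies*
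$$R(\infty)=O\big(NV\log\log(1/\beta)+N^2V\log N\big).$$

*Proof.* Lemma 4 bounds the cost of initialization. Exceptional rounds of levels $j\ge1$, and the terms $N^2u_J^2$, were bounded after (4). We sum the remaining terms of Lemma 3.

By Lemma 1, the sum of $c_i$ over all rounds has expectation $O(k_i)$, where $k_0$ is the budget of level 0. For $i\ge1$ this holds conditionally on the whole initialization. For $i=0$ it holds conditionally on the history before level 0's warm-up, which determines all the favorable events of Lemma 4. Note that $k_0$ and $k_{j_0}$ are $O(V\log\Lambda)$, and that $k_{j_1}=O(V\Lambda)$.

Suppose the initialization succeeds. Level 0 then has $O(V)$ exceptional rounds in expectation. In the other rounds, use part 2 of Lemma 3 while $J\le j_0$. Afterwards $u_{j_0}\le b/\Lambda^2\le b/(4N)$, so part 1 applies with $j=j_0$. In both cases $\pi=1$. By (4), the total is
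$$O\Big(N\sum_{i\le j_0}k_i+\frac{N^2}{\Lambda}\sum_{j_0<i\le j_1}k_i+\frac{N^2}{\beta}\sum_{i>j_1}\alpha_{i-1}k_i\Big)=O(NV\log\Lambda+N^2V).$$

If the initialization does not succeed, use part 2 while $J\le j_1$, and part 1 with $j=j_1$ afterwards. Now $\pi\ge1/\Lambda$, so the total is $O(NV\Lambda^2+N^2V)$. This case has probability $O(\Lambda^{-2})$.

Finally, $\log\Lambda=O(\log N+\log\log(1/\beta))$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, with arbitrary laws $\mu_A$ and functions $h_A$. If $b_A\ge\beta$ for every $A$ and $\beta$ is known, then some scheduler has $R(\infty)=O(N^3V/\beta^2)$.*

*Proof.* Use separate ladders with level 0 empty. Fix $G=j$, the first level with $\alpha_j\le\beta/(4N)$. Since $\alpha_j\ge(\beta/(4N))^{3/2}$, its warm-up lasts $O(VN^2/\beta^2)$ rounds. Afterwards part 1 of Lemma 3 applies outside exceptional rounds, with $O(Nk_i)$ expected corrections at level $i$. By (4), the later regret is $O(N^2V\log(2N/\beta))$. ∎

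## IV. Lower Bound

We construct a bad set made of $m$ parts of rapidly decreasing size. The later parts determine the earlier ones, which keeps the VC dimension bounded. However, a search for a later part is likely to hit the earlier ones first.

### A. A tower of planes

Fix $m\ge1$, and put
$$q_j=2^{2^{2m+4-j}}\quad(0\le j\le m),\qquad n_j=2^{2^{m+4-j}}\quad(1\le j\le m).$$
Then $q_{j-1}=q_j^2$, $n_{j+1}=\sqrt{n_j}$, $n_m=2^{16}$ and $q_m=n_1^2$. Also, $\mathbb F_{n_j}$ is a subfield of $\mathbb F_{q_j}$.

Write $q=q_j$ and $n=n_j$. A *needle* in the plane $\mathbb F_q^2$ is a set $\{p+tv:t\in\mathbb F_n\}$ with $v\ne0$. Two distinct points lie in exactly one needle. The number of needles is $q^2(q^2-1)/(n(n-1))$, which is a multiple of $q$ and less than $q^4$.

We can therefore match the needles bijectively with a set of monic quartic polynomials over $\mathbb F_q$ that is closed under adding constants. Let $\Gamma(W)\subseteq\mathbb F_q^2$ be the graph of the quartic matched with $W$. For a uniformly random needle $W$, the following hold.

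**(P1)** Each point lies in $W$ with probability $n/q^2$, and these events are pairwise nonpositively correlated.

**(P2)** Each point lies in $\Gamma(W)$ with probability $1/q$.

Two distinct needles share at most one point, and two distinct graphs at most three. A needle lies in a line, so it meets a graph in at most four points. Hence, for $W\ne W'$,
$$\big|(W\cup\Gamma(W))\cap(W'\cup\Gamma(W'))\big|\le12. \tag{5}$$

Start with a set $U_0$ of size $q_0$. For $j=1,\dots,m$, identify $U_{j-1}$ with $\mathbb F_{q_j}^2$ by a fixed rule that depends only on the earlier choices. Choose a needle $W_j$ in this plane, and put $U_j=\Gamma(W_j)$. We call $E=W_1\cup\dots\cup W_m$ a *tower*. It has between $n_1$ and $2n_1$ points. Write $W_{<j}=\bigcup_{i<j}W_i$. The *level* of $x\in E$ is the least $j$ with $x\in W_j$.

**Lemma 5.** *The towers, together with the empty set, have VC dimension at most 13.*

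*Proof.* Let $S$ be shattered, with $|S|\ge2$, and let the tower $E$ contain $S$. Take $x\in S$ of least level $j$ in $E$. Let the tower $E'$ contain $S\setminus\{x\}$ but not $x$.

The two towers first differ at some stage $i\le j$, where they still use the same plane. No point of $S$ lies in their common part $W_{<i}$. So $S\setminus\{x\}$ lies in both $W_i\cup U_i$ and $W_i'\cup U_i'$. By (5), $|S|-1\le12$. ∎

### B. Theoretical Result

**Theorem 3.** *For every $V\ge27$, there is a class $\hat\Pi$ of VC dimension at most $V$, on a countable state space, with the following property. Let $N\ge2$, $\beta\le2^{-64}$ and $T\ge V\beta^{-N}$. For every scheduler, some homogeneous environment satisfying Assumptions 1 and 2, with $\beta<b\le1/2$, has*
$$R(T)\ge\frac18\Big\lfloor\frac{V-1}{26}\Big\rfloor\Big\lfloor\frac12\log_2\log_2\frac1\beta-2\Big\rfloor.$$
*This holds even if the scheduler knows $\mu$.*

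*Proof.* Call the two floors $\kappa$ and $m$, so that $q_0\le1/\beta$.

*1) The environment:* Let $\mu$ be uniform on $\kappa$ disjoint copies of $U_0$. To realize this with pairs, identify the set with a cyclic group. Give the users independent uniform group elements, and let success depend on the sum of a pair's two elements. The rest of the pair's state is independent randomness, which we absorb into the scheduler.

The bad set consists of one tower in each copy, so $n_1/q_0\le b\le2n_1/q_0$. By Lemma 5, these bad sets and the empty set have VC dimension at most $13\kappa$. Placing the families for all $m$ on disjoint domains preserves this bound. Let $\hat\Pi$ contain the indicators of these sets and of their complements. Its VC dimension is at most $26\kappa+1\le V$.

Draw the towers independently, choosing a uniform needle at each stage. Fix $j\in[m]$. We show that, in expectation, at least $\kappa/8$ slots have regret and schedule a state of level $j$. These slots are different for different $j$, so the theorem follows.

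Put
$$Q=q_{j-1},\qquad\sigma=Qn_j^{-3/4},\qquad\tau=4\kappa Q(4q_0/Q)^N\le\kappa q_0^N\le T.$$
The *targets* of a copy are the points of $U_{j-1}\setminus W_{<j}$. A copy is *explored* once $\sigma$ distinct targets in it have been scheduled.

*2) Exploration is forced:* While fewer than half of the copies are explored, the unscheduled targets have mass at least $(Q-\sigma-2n_1)/(2q_0)\ge Q/(4q_0)$. With probability at least $(Q/(4q_0))^N$, all candidates are such targets, and one of them must be scheduled.

There are at most $\kappa Q$ targets, so this situation lasts at most $\tau/4$ slots in expectation. With probability at least $3/4$, at least half of the copies are therefore explored by time $\tau$. On average over the copies, a copy is explored by then with probability at least $3/8$.

*3) Three unlikely events:* Fix a copy. Condition on its first $j-1$ needles, the other towers, all channel states and the scheduler's randomness. Consider the *reference run*, in which the bad set of this copy is only $W_{<j}$. Let $P$ be the first $\sigma$ distinct targets of the copy that this run schedules, or all of them if there are fewer. The set $P$ does not depend on $W_j,\dots,W_m$.

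Let $\mathcal E_1$ be the event that $|P|=\sigma$ and $P\cap W_j=\emptyset$. If $|P|=\sigma$, then by (P1), $|P\cap W_j|$ has mean $n_j^{1/4}$ and variance at most its mean. Chebyshev's inequality gives $\mathbb P(\mathcal E_1)\le n_j^{-1/4}\le1/16$.

Let $\mathcal E_2$ be the event that $P$ meets some $W_l$ with $l>j$. By (P1) and (P2), a given point of $U_{j-1}$ lies in $W_l$ with probability $n_l/Q$. Hence $\mathbb P(\mathcal E_2)\le2\sigma\sqrt{n_j}/Q\le1/8$.

Now remove the conditioning. Let $\mathcal E_3$ be the event that, in one of the first $\tau$ slots, a candidate lies in this copy's $W_j$ and all other candidates are bad. Since $Q\ge n_1^4$,
$$\mathbb P(\mathcal E_3)\le\tau N\frac{n_1}{\kappa q_0}\Big(\frac{2n_1}{q_0}\Big)^{N-1}=16Nn_1\Big(\frac{8n_1}{Q}\Big)^{N-1}\le\frac{256n_1^2}{Q}\le\frac1{16}.$$

*4) Exploration causes regret:* Suppose the copy is explored by time $\tau$ in the true run, and none of the three events occurs. The two runs make the same choices up to and including the first slot that schedules a bad target of this copy.

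If the first $\sigma$ targets of the true run were all good, they would form $P$, and $\mathcal E_1$ would occur. So one of them is bad, and the first bad one lies in $P$. It has level $j$ because $\mathcal E_2$ fails. Its slot has regret because $\mathcal E_3$ fails.

On average over the copies, this happens with probability at least $\frac38-\frac1{16}-\frac18-\frac1{16}=\frac18$. ∎

These environments satisfy all six assumptions of [1]. Take one cluster, zero noise, the single direction of $\mathbf r$, and the two capacity regions $\{0\}$ and the box with corner $\mathbf r$. No other rate gives more reward or more information than $\mathbf r$. So the bound, multiplied by $|\mathbf r|$, also holds when the scheduler chooses the rate as well.

**Corollary 1.** *Fix $N\ge2$. Consider homogeneous environments satisfying Assumptions 1 and 2, and the worst class of VC dimension at most $V$, where $V\ge27$. Up to factors depending only on $N$:*

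1. *With $b\ge\beta$ and $\beta\le2^{-64}$, the minimax value of $R(\infty)$ is $V\log\log(1/\beta)$.*
2. *With no condition on $b$, known $T$, and $T/V$ large in terms of $N$, the minimax value of $R(T)$ is $V\log\log(T/V)$.*

*Proof.* Part 1 combines Theorems 1 and 3. For the lower bound in part 2, take $\beta=(V/T)^{1/N}$ in Theorem 3. For the upper bound, run the algorithm with $\beta=V/(NT)$. If $b\ge\beta$, Theorem 1 applies. Otherwise $R(T)\le NbT\le V$. ∎

## V. Limits of the Doubly Logarithmic Rate

Both scenarios have two candidates with the same law and the same success function, drawn from a class of constant VC dimension.

### A. Scenario 1: Overlapping pairs

The simulations in [1] fix a primary user and select a partner for it. Accordingly, let the candidates be $(1,2)$ and $(1,3)$. User $i$ has an independent uniform state $(z_i,s_i)\in[0,1]\times\{0,1\}$. The pair $(1,i)$ succeeds when $s_i=\mathbb 1\{z_1\le\theta\}$. This class has VC dimension 1, and $b=1/2$.

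When $s_2\ne s_3$, avoiding regret means predicting $\mathbb 1\{z_1\le\theta\}$. Draw $\theta$ uniformly, and reveal this bit after every slot. Before slot $t$, $\theta$ is uniform on an interval. By exchangeability, $z_1(t)$ falls in that interval with probability $2/(t+1)$. Any prediction then errs with probability at least $1/4$. Hence, for some $\theta$,
$$R(T)\ge\sum_{t\le T}\frac1{4(t+1)}=\Omega(\log T).$$

### B. Scenario 2: Noisy feedback

Let the two candidates be independent, and flip each feedback bit independently with probability $\rho\in(0,1/8)$. For a large prime $p$, let the states $(v,y)$ be uniform on $\mathbb F_p^4\times\mathbb F_p$. A state is bad when $y=\langle\theta,v\rangle$, where $\theta$ is uniform on $\mathbb F_p^4$. This class has VC dimension at most 4.

Put $T=p^2$ and $k=1+\lfloor\log p/\log(1/\rho)\rfloor$. Let $Y_t$ be the number of bad states scheduled before slot $t$. Define
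$$\nu_t(\vartheta)=\mathbb P(\theta=\vartheta,\ Y_t<k\mid\text{history before slot }t),$$
and let $|\nu_t|$ be its total mass.

Let $\mathcal L$ be the likelihood of the history averaged over $\theta$, and $\mathcal L_0$ its likelihood when all states are good. Fewer than $k$ bad states increase the likelihood by a factor of at most $\rho^{-(k-1)}\le p$. So $\nu_t(\vartheta)\le p^{-3}\mathcal L_0/\mathcal L$. Since $\mathbb E[\mathcal L_0/\mathcal L]\le1$, we get $\mathbb E\sum_\vartheta\nu_t(\vartheta)^2\le p^{-3}$.

A fresh state is bad under each $\vartheta$ with probability $1/p$, and these events are pairwise independent. So the $\nu_t$-mass that declares it bad has mean $|\nu_t|/p$ and expected variance at most $p^{-4}$. Whichever of the two candidates is chosen,
$$\mathbb P(Y_t<k\text{ and slot }t\text{ schedules a bad state})\ge\frac{\mathbb P(Y_t<k)}p-\frac{\sqrt2}{p^2}.$$

Summing over $t$ gives $k\ge p\,\mathbb P(Y_{T+1}<k)-\sqrt2$. For large $p$, it follows that $\mathbb EY_{T+1}\ge k/2$. Both candidates are bad in only one slot in expectation. Hence, for some $\theta$,
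$$R(T)\ge\frac k2-1\ge\frac{\log T}{4\log(1/\rho)}-1.$$

## VI. Conclusion

For a fixed number of disjoint, independent and statistically identical pairs, with a fixed rate and noiseless feedback, the minimax regret of user selection has order $V\log\log(1/\beta)$ over an infinite horizon. With no bound on the failure probability, it has order $V\log\log(T/V)$. Overlapping pairs or noise can force logarithmic regret. The optimal dependence on $N$, and on $\beta$ when the pairs come from different clusters, remains open.
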